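# ICA and Causal Inference without Independence via Wasserstein Distances to Correlated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplante, Ambroise and Humbert separate independent sources by maximizing the squared $2$-Wasserstein distances from the recovered coordinates to the standard Gaussian. Equivalently, they minimize a transport gap in which the Gaussian reference has identity covariance. We ask whether the sources remain identifiable when the reference has an arbitrary, unknown correlation matrix, and we show that they do. If a random vector and an invertible linear image of it both have atomless marginals and nondegenerate Gaussian copulas, then the linear map can only permute and rescale the non-Gaussian coordinates. No density, moment, sparsity or genericity condition is needed. Independent Component Analysis (ICA) therefore remains identifiable under unknown Gaussian-copula dependence, provided at most one source is Gaussian. So do the graph and all coefficients of a Linear Non-Gaussian Acyclic Model (LiNGAM), even when every pair of variables is confounded. We give consistent estimators for both problems. We also show that, unlike in the independent case, a single binary source can destroy identifiability.

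## Introduction

ICA and LiNGAM rest on two hypotheses: the latent variables are non-Gaussian, and they are independent (Comon, 1994; Shimizu et al., 2006). The second is often the harder one to defend. Sources may respond to a common driver, and an unmeasured common cause makes structural noises dependent. Some restriction on the dependence is unavoidable, since otherwise every invertible matrix is a valid unmixing matrix.

The Wasserstein approach of Laplante et al. (2026) suggests a particular restriction. For whitened data $X$, they maximize

$$
F(W) := \sum_{j=1}^d \mathcal W_2\big((WX)_j, \mathcal N(0,1)\big)^2
$$

over orthogonal matrices $W$. Their proof writes each source as $S_j=T_j(Z_j)$, where $T_j$ is a monotone transport map and $Z\sim\mathcal N(0,I_d)$. By rotation invariance of $Z$, maximizing $F$ is the same as minimizing the gap $\mathcal W_2(WX,\mathcal N(0,I_d))^2-F(W)$.

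This gap stays nonnegative when $I_d$ is replaced by any correlation matrix $R$. It then vanishes exactly when $WX$ has the law of $(T_j(Z_j))_j$ with $Z\sim\mathcal N(0,R)$. This raises the question:

> If the correlation of the Gaussian reference is optimized together with the unmixing matrix, does the Wasserstein criterion still identify the sources?

The usual arguments do not apply. The sources are now correlated, so whitening does not reduce the problem to rotations. Their characteristic function does not factorize. Moreover, the $d(d-1)/2$ free correlations and the $d$ free maps $T_j$ might compensate for a wrong $W$. We prove that for atomless sources they cannot, except by mixing Gaussian sources with one another.

**Main Contributions.** Our main result describes all invertible linear maps that send a vector with atomless marginals and a nondegenerate Gaussian copula to another such vector (Theorem 6). We deduce that the transport gap identifies both the unmixing matrix and the latent correlation (Theorem 7), and that its penalized empirical minimizers are consistent (Theorem 8). For acyclic linear models with Gaussian-copula noise, the structural matrix is identifiable if and only if at most one noise is Gaussian (Theorem 9), and it can then be estimated consistently (Corollary 10). Finally, an explicit example shows that atoms cannot be allowed in general (Proposition 11).

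## 1 Related Work

The identifiability of ICA (Comon, 1994) follows from the Darmois–Skitovich theorem (see Kagan et al., 1973). Laplante et al. (2026) and Jha et al. (2026) obtain it from the Wasserstein distance to the Gaussian, and both assume independent sources. Our gap is a transport counterpart of Cardoso's (2003) decomposition of mutual information into correlation and marginal non-Gaussianity.

Several works weaken independence. Mesters and Zwiernik (2024) impose zero patterns on higher cumulants. Ribot et al. (2025) prove generic identifiability under pairwise mean independence and show that the corresponding zero pattern cannot be relaxed. Mesters et al. (2026) use mean independence for causal discovery. These models keep the sources uncorrelated, which in our model happens only under full independence. Bounded component analysis (Cruces, 2010) allows correlation but relies on a compact product support.

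The laws we use for the sources are the nonparanormal distributions of Liu et al. (2009), without any smoothness requirement. Fitting copulas to recovered sources is not new: see Ma and Sun (2007), Keziou et al. (2014) and Ourdou et al. (2022). To our knowledge, identifiability for a Gaussian copula with unknown correlation and unknown marginals has not been proved before.

For confounded linear non-Gaussian models, Wang and Drton (2023) recover bow-free graphs, in which no parent is confounded with its child. Tramontano et al. (2024) characterize the generically identifiable coefficients of a known graph under unrestricted confounding. By their criterion, no coefficient is identifiable when all pairs are confounded. Li et al. (2024) allow correlated Gaussian errors but need nonlinear mechanisms.

The closest causal results come from econometrics. Park and Gupta (2012) and Breitung et al. (2024) use normal scores to identify a regression coefficient without instruments. There the causal direction is given, and the conditional mean of the error is linear in a normal score. Theorem 9 needs neither condition, although it does require a joint Gaussian copula, which Breitung et al. do not.

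## 2 Optimal Transport Preliminaries

We write $\mathcal W_2$ for the quadratic Wasserstein distance and apply it to random vectors through their laws. Let $\Phi$ be the standard Gaussian distribution function, and let $\mathcal R_d$ be the set of positive definite $d\times d$ correlation matrices.

For a real random variable $U$ with distribution function $F_U$, set $T_U:=F_U^{-1}\circ\Phi$. If $\mathbb E[U^2]<\infty$ and $Z\sim\mathcal N(0,1)$, then $(T_U(Z),Z)$ is the unique optimal coupling of $U$ with the standard Gaussian. The map $T_U$ is strictly increasing exactly when $U$ is atomless. In that case the *normal score* $\Phi^{-1}(F_U(U))$ is standard Gaussian, and $U$ is Gaussian exactly when $T_U$ is affine.

**Definition 1 (Gaussian-Copula Class).** We write $S\in\mathcal C_d$ if $S$ has the law of $(T_1(Z_1),\dots,T_d(Z_d))$, where $Z\sim\mathcal N(0,R)$ for some $R\in\mathcal R_d$ and each $T_j:\mathbb R\to\mathbb R$ is strictly increasing.

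Equivalently, the coordinates of $S$ are atomless and their normal scores form a nondegenerate Gaussian vector. The marginals may be singular, have gaps in their supports, and have no moments. The class is stable under permutation, translation and nonzero rescaling of the coordinates.

Let $\mu_j$ be the law of $S_j$, let $g_j:=\Phi^{-1}\circ F_{S_j}$, and write $g(s):=(g_j(s_j))_j$. The law $P_S$ of $S$ satisfies

$$
\frac{dP_S}{d(\mu_1\otimes\cdots\otimes\mu_d)}(s)=(\det R)^{-1/2}\exp\Big(-\tfrac12\, g(s)^\top(R^{-1}-I_d)\,g(s)\Big). \tag{1}
$$

Thus $P_S$ is equivalent to a product of atomless measures. In particular, it gives zero mass to every affine hyperplane.

The following lemma is a case of a result of Cuesta-Albertos et al. (1993).

**Lemma 2 (Marginal Lower Bound).** *Let $Y$ be a random vector in $\mathbb R^d$ with finite second moments, and let $Z\sim\mathcal N(0,R)$ with $R\in\mathcal R_d$. Then*

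$$
\mathcal W_2(Y,Z)^2\ge\sum_{j=1}^d\mathcal W_2\big(Y_j,\mathcal N(0,1)\big)^2,
$$

*with equality if and only if $Y$ has the law of $(T_{Y_j}(Z_j))_j$.*

Appendix B.1 recalls the short proof.

## 3 Optimal Transport ICA with Dependent Sources

### 3.1 Gaussian-Copula Model

Let $d\ge2$, and let $\mathcal U_d$ be the compact set of $d\times d$ matrices whose rows have unit norm. The observed vector has law $P$ and satisfies

$$
X=(W^\star)^{-1}S
$$

for an invertible matrix $W^\star$. Rescaling the sources, we take $W^\star\in\mathcal U_d$. The data are not whitened.

**Assumption 3 (Source Dependence).** $S\in\mathcal C_d$, with unknown marginals and unknown latent correlation $R^\star\in\mathcal R_d$.

**Assumption 4 (Source Non-Gaussianity).** No two coordinates of $S$ are both Gaussian.

If $R^\star_{jk}\neq0$, then $\mathbb E[S_k\mid S_j]$ is strictly monotone in $S_j$, so square-integrable sources $S_j$ and $S_k$ are correlated. No method that returns uncorrelated components can then recover them.

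### 3.2 Optimal Transport-Based Identifiability

**Definition 5 (Oracle Transport Gap).** Suppose $P$ has finite second moments. For $W\in\mathcal U_d$ and $R\in\mathcal R_d$, set

$$
\Delta(W,R):=\mathcal W_2\big(WX,\mathcal N(0,R)\big)^2-F(W).
$$

Restricting $\Delta$ to orthogonal $W$ and to $R=I_d$ gives back the criterion of Laplante et al. (2026). By Lemma 2, $\Delta\ge0$, and finding its zeros amounts to finding the linear images of $S$ that have a Gaussian copula. Our main theorem lists them.

**Theorem 6 (Linear Rigidity of Gaussian Copulas).** *Let $S\in\mathcal C_d$ and let $M$ be an invertible $d\times d$ matrix. Then $MS\in\mathcal C_d$ if and only if, for every non-Gaussian coordinate $S_j$, there is an index $k$ such that $M_{kj}$ is the only nonzero entry of row $k$ and the only nonzero entry of column $j$.*

The latent correlations of $S$ and $MS$ are not assumed to be related. When both equal $I_d$, the necessity part is Comon's theorem for atomless sources.

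The proof occupies Appendices B.2–B.6. The main case is that of a matrix $M$ for which no coordinate of $MS$ is a multiple of a single source. Having two representations then forces the marginals to have positive analytic densities. The identity between the two joint densities extends to $\mathbb C^d$, where a growth comparison shows that all marginals are Gaussian. The general case follows by conditioning on a shared coordinate.

Let $\mathcal M_d$ denote the set of signed permutation matrices.

**Theorem 7 (Oracle Identifiability of the Transport Gap).** *Under Assumptions 3 and 4, if $P$ has finite second moments, then*

$$
\operatorname*{arg\,min}_{\mathcal U_d\times\mathcal R_d}\Delta=\mathcal Z^\star:=\big\{(MW^\star,\,MR^\star M^\top):M\in\mathcal M_d\big\},
$$

*and the minimum is zero.*

See Appendix B.7 for the proof. Moments serve only to define $\Delta$. By Theorem 6, the model is identifiable without them.

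### 3.3 Empirical Estimation

Let $P_n$ be the empirical law of $n$ independent draws from $P$, and let $\widehat\Delta_n$ be the gap computed from $P_n$. Since $\mathcal R_d$ is not closed, we add a vanishing barrier with weight $\lambda_n>0$:

$$
(\widehat W_n,\widehat R_n)\in\operatorname*{arg\,min}_{(W,R)\in\mathcal U_d\times\mathcal R_d}\Big\{\widehat\Delta_n(W,R)-\lambda_n\log\det R\Big\}.
$$

The objective is continuous and has compact sublevel sets, so a minimizer exists. It involves no density estimate and no choice of nonlinearity.

### 3.4 Convergence Guarantees

**Theorem 8 (Uniform Convergence and Consistency).** *If $P$ has finite second moments, then*

$$
\sup_{\mathcal U_d\times\mathcal R_d}|\widehat\Delta_n-\Delta|\le 4d\,\mathcal W_2(P_n,P).
$$

*Suppose also that Assumptions 3 and 4 hold, that $\lambda_n\to0$, and that $\mathcal W_2(P_n,P)/\lambda_n\to0$ in probability. Then the distance from $(\widehat W_n,\widehat R_n)$ to $\mathcal Z^\star$ tends to zero in probability. The choice $\lambda_n=1/\log n$ is valid whenever $P$ has a finite moment of some order $p>2$.*

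This is proved in Appendix B.8.

## 4 Causal Inference in Confounded Linear SEMs

### 4.1 Gaussian-Copula Model

Consider the Structural Equation Model (SEM)

$$
X=B^\star X+\varepsilon,\qquad \varepsilon\in\mathcal C_d, \tag{2}
$$

where $B^\star$ is acyclic. This means that $B^\star$ becomes strictly lower triangular under some ordering of the variables. Such orderings are the *causal orders*.

For example, let $\varepsilon_j=T_j(\gamma_j^\top U+\xi_j)$. Here $U$ is a hidden Gaussian vector of any dimension, the $\xi_j$ are standard Gaussians independent of each other and of $U$, and the $T_j$ are arbitrary strictly monotone maps. Every pair of variables may then be confounded, including each parent and its child. Taking all $\gamma_j=0$ gives every LiNGAM with atomless noises.

### 4.2 Optimal Transport-Based Identifiability

**Theorem 9 (Identification of the Confounded Model).** *In Model (2), $B^\star$ is the only acyclic matrix $B$ with $(I_d-B)X\in\mathcal C_d$ if and only if at most one noise is Gaussian. In that case, the law of $X$ determines the graph, all its coefficients, the noise marginals and the latent correlation matrix.*

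The proof is in Appendix B.9. The theorem holds at every parameter value and needs no faithfulness assumption. In particular, with at most one Gaussian noise, a confounded model of this kind never has the same law as an unconfounded LiNGAM.

### 4.3 Empirical Estimation and Convergence Guarantees

We post-process $\widehat W_n$ in the manner of Shimizu et al. (2006). Permute its rows to maximize the absolute product of the diagonal entries, divide each row by its diagonal entry, and call the result $I_d-\widehat B_n$. If the maximal product is zero, set $\widehat B_n:=0$. Let $\hat\sigma_n$ be an order that minimizes the sum of $(\widehat B_n)_{jk}^2$ over the pairs in which $k$ comes after $j$.

**Corollary 10 (Consistency of Coefficients and Causal Orders).** *In Model (2), suppose that at most one noise is Gaussian and that $\mathbb E\|X\|^p<\infty$ for some $p>2$. With $\lambda_n=1/\log n$, we have $\widehat B_n\to B^\star$ in probability, and $\hat\sigma_n$ is a causal order with probability tending to one.*

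Appendix B.10 derives this from Theorem 8.

## 5 Necessity of the Assumptions

Theorem 6 shows that Assumption 4 is necessary. Nondegeneracy of the latent correlation cannot be dropped either: if $Z_1=\cdots=Z_d$, every matrix with positive entries preserves the copula.

The restriction to atomless marginals has no counterpart in classical ICA, where binary sources are identifiable. Here it is needed.

**Proposition 11 (A Binary Cause Can Mimic Confounding).** *There are independent variables $\varepsilon_1\sim\mathrm{Bernoulli}(1/2)$ and $\varepsilon_2$, where $\varepsilon_2$ is atomless, non-Gaussian and has all moments, such that*

$$
(\varepsilon_1,\ \varepsilon_1+\varepsilon_2)\overset{d}{=}\big(\mathbb 1\{Z_1>0\},\ T(Z_2)\big).
$$

*Here $T$ is strictly increasing, and $(Z_1,Z_2)$ is Gaussian with standard marginals and correlation $1/\sqrt2$.*

The construction is in Appendix B.11. The left side is an unconfounded model with causal effect one. The right side has no causal effect and Gaussian-copula confounding. By Lemma 2, the transport gap vanishes at both.

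## Conclusion and Perspectives

The Gaussian reference in Wasserstein ICA need not have independent coordinates. For atomless sources, its correlation can be left unknown without changing the condition for identifiability. In causal models, this allows every pair of variables to be confounded.

Our results concern identifiability and consistency only. We prove no rate for the parameters, give no solver, and report no experiments. The gap is nonconvex and involves a $d$-dimensional transport problem, so it costs more to evaluate than $F$. Two natural next steps are to design a scalable estimator and to determine exactly which laws with atoms behave like the one in Proposition 11.

## Appendix A. Additional Results

For probability measures $\alpha,\beta$ on $\mathbb R$, write $\alpha\lhd\beta$ if there is a probability measure $\lambda$ such that $\alpha*\delta_v\ll\lambda$ for $\beta$-almost every $v$. Absolute continuity without a named measure refers to Lebesgue measure.

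**Lemma 12 (Dominated Translates).** *The measure $\alpha$ is absolutely continuous in each of the following cases:*

1. *$\alpha\lhd\beta$ and $\beta$ is absolutely continuous;*
2. *$\alpha\lhd\beta$, $\beta\lhd\alpha$, and $\alpha$ is atomless.*

For an entire function $f$, let $\mathsf m(r,f):=\max_{|t|\le r}|f(t)|$.

**Lemma 13 (Growth of Entire Functions).** *Let $f$ be entire and not a polynomial. As $r\to\infty$:*

1. *$\mathsf m(r,f)$ grows faster than every power of $r$, and $\mathsf m(\kappa r,f)=o(\mathsf m(r,f))$ for each $\kappa\in(0,1)$;*
2. *if $f'=e^\phi$ with $\phi$ entire, then $\mathsf m(r,\phi)=o(\mathsf m(r,f)^2)$ outside a set of radii of finite length.*

Call an invertible matrix $M$ *fully mixing* if each row has at least two nonzero entries. Row $k$ of $M$ is a multiple of $e_j^\top$ exactly when row $j$ of $M^{-1}$ is a multiple of $e_k^\top$. Hence $M^{-1}$ is then fully mixing too, and $S$ and $Y$ play symmetric roles below.

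**Lemma 14 (Automatic Regularity).** *Let $M$ be fully mixing, and suppose that $S$ and $Y=MS$ belong to $\mathcal C_d$. Then all the maps $g_j=\Phi^{-1}\circ F_{S_j}$ and $h_k:=\Phi^{-1}\circ F_{Y_k}$ are $C^\infty$ on $\mathbb R$, with positive derivatives.*

**Proposition 15 (Full Mixing Forces Gaussianity).** *Under the hypotheses of Lemma 14, every $S_j$ is Gaussian.*

## Appendix B. Proofs

### B.1 Proof of Lemma 2

Let $(Y,Z)$ be optimally coupled. Each term of $\sum_j\mathbb E[(Y_j-Z_j)^2]$ is at least $\mathcal W_2(Y_j,\mathcal N(0,1))^2$. Equality makes every pair $(Y_j,Z_j)$ optimal, so $Y_j=T_{Y_j}(Z_j)$ almost surely. Conversely, if $Y$ has the stated law, this coordinatewise coupling attains the bound. ∎

### B.2 Proof of Lemma 12

**Case 1.** Let $A$ be a Lebesgue-null Borel set. By Fubini's theorem, $\int\lambda(A+v)\,dv=0$. Hence $\lambda(A+v)=0$ for $\beta$-almost every $v$. Choosing such a $v$ with $\alpha*\delta_v\ll\lambda$ gives $\alpha(A)=(\alpha*\delta_v)(A+v)=0$.

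**Case 2.** The argument is a one-dimensional version of the Mackey–Weil construction (Mackey, 1957). Both relations persist when $\alpha$ is replaced by a probability measure that it dominates. It therefore suffices to reach a contradiction when $\alpha$ is singular and atomless. Define the translation-invariant metric

$$
\mathsf d(t,t'):=|t-t'|+\sup_{A\text{ Borel}}|\alpha(A-t)-\alpha(A-t')|.
$$

Sets that are $\mathsf d$-compact are compact in the usual sense, and their sums and differences are $\mathsf d$-compact.

Since $\alpha\lhd\beta$, the map $v\mapsto d(\alpha*\delta_v)/d\lambda$ is defined $\beta$-almost everywhere. It is weakly measurable and takes values in the separable space $L^1(\lambda)$, so it is measurable. By Lusin's theorem, it is continuous on compact sets of $\beta$-measure arbitrarily close to one. These sets are $\mathsf d$-compact. A sequence of them generates a subgroup $\Gamma\subset\mathbb R$ that carries $\beta$ and is a countable union of $\mathsf d$-compact sets.

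The measure $\beta*\delta_u$ is carried by the coset $\Gamma+u$, and a probability measure gives positive mass to at most countably many cosets. Since $\beta\lhd\alpha$, the measure $\alpha$ is therefore carried by countably many cosets. In particular, some $\mathsf d$-compact set $E$ has $\alpha(E)>3/4$.

Let $D:=\{t:\mathsf d(t,0)\le1/4\}$. For $t\in D$ we have $\alpha(E-t)>1/2$, so $E-t$ meets $E$. Thus $D\subset E-E$, and $D$ is $\mathsf d$-compact.

As $\alpha$ is atomless, $E$ is infinite, so there are $t_n>0$ with $\mathsf d(t_n,0)\to0$. Let $k_n$ be the largest integer such that $t_n,2t_n,\dots,k_nt_n\in D$. Then $\mathsf d(k_nt_n,0)\to1/4$. Along a subsequence, $k_nt_n$ converges in $\mathsf d$ to a point $t^\ast$ with $\mathsf d(t^\ast,0)=1/4$, so $t^\ast>0$. These multiples of $t_n$ become dense in $[0,t^\ast]$, and $D$ is closed in the usual sense. Hence $[0,t^\ast]\subset D$.

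Now take a Lebesgue-null Borel set $A$ with $\alpha(A)=1$. Then $\alpha(A-t)\ge3/4$ on $[0,t^\ast]$, whereas $\int\alpha(A-t)\,dt=0$. This is a contradiction. ∎

### B.3 Proof of Lemma 13

**Part 1.** The first claim is Liouville's theorem. Write $f(t)=\sum_n c_nt^n$. Cauchy's estimates give, for every $N$,

$$
\mathsf m(\kappa r,f)\le\sum_{n<N}|c_n|r^n+\frac{\kappa^N}{1-\kappa}\,\mathsf m(r,f).
$$

Divide by $\mathsf m(r,f)$, let $r\to\infty$, and then let $N\to\infty$.

**Part 2.** Borel's lemma (Hayman, 1964, Lemma 2.4) states that a continuous increasing function $V\ge1$ on a half-line satisfies $V(r+1/V(r))\le2V(r)$ outside a set of finite length. Apply it to $V(r)=\mathsf m(r,f)$. For a nonexceptional $r$, Cauchy's estimate gives $|f'|\le4V(r)^2$ on the disc of radius $r+1/(2V(r))$. So $\operatorname{Re}\phi\le\log(4V(r)^2)$ on that disc. The Borel–Carathéodory inequality then yields

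$$
\mathsf m(r,\phi)=O\big(rV(r)\log V(r)\big),
$$

which is $o(V(r)^2)$ by Part 1. ∎

### B.4 Proof of Lemma 14

**Step 1: full support.** Let $E_j$ and $\widetilde E_k$ be the supports of $S_j$ and $Y_k$. They are closed and uncountable, and (1) gives

$$
M\prod_jE_j=\prod_k\widetilde E_k .
$$

Suppose $E_j\ne\mathbb R$. Let $t\in E_j$ be an endpoint of a component of $\mathbb R\setminus E_j$, and choose $k$ with $(M^{-1})_{jk}\ne0$.

Take any $s\in\prod_iE_i$ with $s_j=t$, and put $y=Ms$. If $y_k$ were a limit of points of $\widetilde E_k$ from both sides, varying $y_k$ alone would produce points of $E_j$ approaching $t$ from both sides. This is impossible. So $y_k$ lies in the countable set of endpoints of components of $\mathbb R\setminus\widetilde E_k$.

However, $M_{ki}\ne0$ for some $i\ne j$, and varying $s_i$ over $E_i$ gives uncountably many values of $y_k$. This contradiction, and its symmetric counterpart, show that all supports equal $\mathbb R$. Thus all $g_j$ and $h_k$ are increasing homeomorphisms of $\mathbb R$.

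**Step 2: absolute continuity.** In this step only, condition on the event $S\in[-L,L]^d$. It suffices to show that the conditioned marginals of $S$ are absolutely continuous for every $L>0$. They are atomless, and the conditioned law of $S$ is equivalent to their product.

The logarithm of (1) is a quadratic polynomial in a Gaussian vector, so it is integrable. The same holds for $Y$. Hence, after conditioning, each of $S$ and $Y$ has finite Kullback–Leibler divergence from some product measure.

Write $[U]:=\lfloor2^NU\rfloor$, applied coordinatewise, and let $S_{-j}:=(S_i)_{i\ne j}$. Let $H$ and $I$ denote Shannon entropy and mutual information. Terms $O(1)$ are bounded uniformly in $N$. The finite divergences and the data-processing inequality give

$$
H([S])=\sum_jH([S_j])+O(1),\qquad H([Y])=\sum_kH([Y_k])+O(1),
$$

as well as $H([S_i]\mid S_{-i})=H([S_i])+O(1)$.

Each of $[S]$ and $[Y]$ determines the other up to a bounded number of choices, so $H([Y])=H([S])+O(1)$. If $M_{ki}\ne0$, the same is true of $[Y_k]$ and $[S_i]$ once $S_{-i}$ is given. Therefore

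$$
0\le I([Y_k];S_{-i})=H([Y_k])-H([S_i])+O(1)\qquad\text{whenever }M_{ki}\ne0. \tag{3}
$$

Since $\det M\ne0$, we may reorder $Y$ so that $M_{jj}\neq0$ for all $j$. The quantities (3) with $k=i$ are nonnegative and sum to $O(1)$, so each is $O(1)$. Thus $H([Y_j])=H([S_j])+O(1)$.

Draw an arrow $j\to i$ when $i\ne j$ and $M_{ji}\ne0$. For such an arrow, (3) becomes

$$
0\le I([Y_j];S_{-i})=H([S_j])-H([S_i])+O(1).
$$

Summing around a directed cycle shows that this is $O(1)$ for every arrow on the cycle. Mutual information is the limit of its values along these refining quantizations (Gray, 2011). Consequently, $I(Y_j;S_{-j})<\infty$ for every $j$, and $I(Y_j;S_{-i})<\infty$ whenever $j\to i$ lies on a cycle.

Fix an arrow $j\to i$, and let $\alpha$ and $\beta$ be the laws of $M_{jj}S_j$ and $M_{ji}S_i$. Given $S_{-j}=s_{-j}$, the law of $Y_j$ is equivalent to the translate of $\alpha$ by $\sum_{l\ne j}M_{jl}s_l$. Because $I(Y_j;S_{-j})<\infty$, this conditional law is almost surely dominated by the law of $Y_j$. Fixing the coordinates other than $i$ and $j$ by Fubini's theorem gives $\alpha\lhd\beta$. If the arrow lies on a cycle, the same argument with $S_{-i}$ gives $\beta\lhd\alpha$.

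By Case 2 of Lemma 12, $S_j$ is absolutely continuous for every $j$ on a cycle. Since $M$ is fully mixing, every vertex has an outgoing arrow, and hence a directed path to a cycle. Case 1, applied backwards along this path, covers the remaining vertices.

**Step 3: positive continuous derivatives.** We return to the unconditioned laws. By Step 2 and (1), $S$ has a density, and so does $Y$. The maps $g_j$ and $h_k$ are therefore locally absolutely continuous. Let $\Theta$ and $\widetilde\Theta$ be the inverse latent correlation matrices of $S$ and $Y$. The change-of-variables formula gives, for almost every $s$,

$$
\prod_jg_j'(s_j)=e^{q(s)}\prod_kh_k'\big((Ms)_k\big), \tag{4}
$$

where $q$ is the continuous function

$$
q(s):=c+\tfrac12\,g(s)^\top\Theta\,g(s)-\tfrac12\,h(Ms)^\top\widetilde\Theta\,h(Ms)
$$

and $c$ is a constant.

Fix $j$ and write $t=s_j$ and $x=s_{-j}$. Then $(Ms)_k=M_{kj}t+m_k^\top x$, and $m_k\ne0$ because $M$ is fully mixing. Let $L^0$ be the space of measurable functions of $x\in[0,1]^{d-1}$, with convergence in measure. Translation of a measurable function is continuous locally in measure, and multiplication is continuous in $L^0$. So the right side of (4) is a continuous function of $t$ with values in $L^0$.

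For almost every $t$, it equals $g_j'(t)\,w$, where $w(x):=\prod_{i\ne j}g_i'(x_i)$ is a nonzero element of $L^0$. The line $\mathbb Rw$ is closed in $L^0$, and the coefficient of $w$ is continuous on it. Hence $g_j'$ has a continuous version. By symmetry, all $g_j$ and $h_k$ are $C^1$, and (4) holds everywhere.

Each $h_k$ is strictly increasing, so the zero set of $h_k'$ is closed with empty interior. For any fixed $t$, the right side of (4) is thus positive on a dense open set of $x$. It follows that $g_j'(t)>0$. By symmetry, $h_k'>0$.

**Step 4: smoothness.** Take logarithms in (4) and integrate against a smooth, compactly supported probability density $\chi(x)$:

$$
\log g_j'(t)=\text{const}+\int q(t,x)\chi(x)\,dx+\sum_k\int\log h_k'(M_{kj}t+m_k^\top x)\,\chi(x)\,dx.
$$

Each term of the last sum is $C^\infty$ in $t$, since a translation of $x$ moves $t$ into the argument of $\chi$. If all $g_i$ and $h_k$ are $C^N$, then so is $q$, and hence $g_j$ is $C^{N+1}$. The same holds for $h_k$, and induction on $N$ concludes. ∎

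### B.5 Proof of Proposition 15

Rescale $Y$ so that the rows of $M$ have unit norm. Let $\ell_1,\dots,\ell_{2d}$ list the standard basis vectors followed by the rows of $M$. These unit vectors are pairwise nonparallel, so

$$
\kappa:=\max_{a\ne b}|\ell_a^\top\ell_b|\in(0,1).
$$

Let $G_1,\dots,G_{2d}$ list $g_1,\dots,g_d,h_1,\dots,h_d$, and put $\phi_a:=\log G_a'$. Set $\eta_a:=1$ for $a\le d$ and $\eta_a:=-1$ for $a>d$. Let $K$ be the block-diagonal matrix with blocks $\Theta$ and $-\widetilde\Theta$, so that $K_{aa}\ne0$ for all $a$. Equation (4) reads

$$
\sum_a\eta_a\phi_a(\ell_a^\top s)=c+\frac12\sum_{a,b}K_{ab}\,G_a(\ell_a^\top s)\,G_b(\ell_b^\top s). \tag{5}
$$

With $u_a:=\eta_a\phi_a-\frac12K_{aa}G_a^2$, this is equivalent to

$$
\sum_au_a(\ell_a^\top s)=c+\sum_{a<b}K_{ab}\,G_a(\ell_a^\top s)\,G_b(\ell_b^\top s). \tag{6}
$$

Call $a$ *coupled* if $K_{ab}\neq0$ for some $b\ne a$. Only coupled indices appear on the right side of (6).

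**Step 1: real analyticity.** We use the elimination device from the classical proof of the Darmois–Skitovich theorem. For $b\ne a$, choose $v_{ab}$ with $\ell_a^\top v_{ab}=1$ and $\ell_b^\top v_{ab}=0$. Applying $\prod_{b\ne a}\partial_{v_{ab}}$ to (5) expresses $\phi_a^{(2d-1)}(\ell_a^\top s)$ as a polynomial in the values $G_b^{(i)}(\ell_b^\top s)$ with $i\le2d-1$.

Now $\phi_a^{(2d-1)}$ equals $G_a^{(2d)}/G_a'$ plus a polynomial in $1/G_a'$ and in lower derivatives of $G_a$. We can therefore solve for $G_a^{(2d)}(\ell_a^\top s)$.

Choose $v$ with $\ell_a^\top v\ne0$ for all $a$, and restrict to $s=tv$. The functions $t\mapsto G_a(t\,\ell_a^\top v)$ then solve a system of ordinary differential equations in normal form. Its right side is analytic wherever the first derivatives are nonzero. By Lemma 14 and Cauchy's theorem on analytic differential equations, every $G_a$ is real analytic. So is every $u_a$.

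**Step 2: continuation to entire functions.** Let $r>0$ be the smallest radius of convergence at $0$ among all the $u_a$ and all the coupled $G_a$. By the identity theorem, (6) holds on the convex domain

$$
\{s\in\mathbb C^d:|\ell_a^\top s|<r\text{ for all }a\}.
$$

For coupled $b$, the function $\phi_b=\eta_b(u_b+\frac12K_{bb}G_b^2)$ is holomorphic on $|t|<r$. Hence $G_b'=e^{\phi_b}$ has no zero there.

Suppose $r<\infty$. Let $a$ be coupled, and pick $b\ne a$ with $K_{ab}\ne0$. Then $a$ and $b$ lie in the same block of $K$, and the vectors $\ell_i$ of that block form a basis. Choose $v$ with $\ell_b^\top v=1$ and $\ell_i^\top v=0$ for all other $i$ in the block.

Apply $\partial_v$ to (6). The function $u_a$ disappears, and $G_a$ survives only in the term $K_{ab}G_a(\ell_a^\top s)G_b'(\ell_b^\top s)$. Setting $s=t\ell_a$ gives

$$
K_{ab}\,G_a(t)\,G_b'(t\,\ell_b^\top\ell_a)=Q(t),\qquad |t|<r.
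$$

Here $Q(t)$ is a polynomial in the values of $u_i'$, and of $G_i$ and $G_i'$ for coupled $i$, at the points $t\,\ell_i^\top\ell_a$ with $i\ne a$. So $Q$ is holomorphic on $|t|<r/\kappa$. The factor $G_b'(t\,\ell_b^\top\ell_a)$ is holomorphic and nonzero on the same disc. Thus every coupled $G_a$ extends to $|t|<r/\kappa$.

Equation (6) at $s=t\ell_a$ then extends every $u_a$ to this larger disc, which contradicts the definition of $r$. Hence $r=\infty$, and (6) holds on $\mathbb C^d$.

**Step 3: polynomial growth.** This step is a dominant-term argument in the style of Borel's theorem on exponential sums. Set $f_a:=G_a^2$ if $a$ is coupled, and $f_a:=u_a$ otherwise. Suppose that some $f_a$ is not a polynomial.

Choose radii $r_n\to\infty$ outside the exceptional sets that Lemma 13 attaches to the coupled nonpolynomial $G_b$. Put

$$
A_n:=\max_b\mathsf m(r_n,f_b),
$$

which grows faster than every power of $r_n$. After passing to a subsequence, there are a fixed index $a$ and points $t_n$ with $|t_n|\le r_n$ and $|f_a(t_n)|=A_n$. We have

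$$
\mathsf m(\kappa r_n,f_b)=o(A_n)\ \text{ for all }b,\qquad \mathsf m(r_n,\phi_b)=o(A_n)\ \text{ for all coupled }b.
$$

For nonpolynomial $f_b$, these estimates follow from Lemma 13. For polynomial $f_b$, the first is clear. If such a $b$ is coupled, then $G_b$ is a polynomial whose derivative has no zero, so $\phi_b$ is constant.

Evaluate (6) at $s=t_n\ell_a$. For $b\ne a$, the argument $\ell_b^\top s$ has modulus at most $\kappa r_n$, so $u_b(\ell_b^\top s)=o(A_n)$. Each product on the right side has one factor that is $o(A_n^{1/2})$ and one that is $O(A_n^{1/2})$. Therefore $u_a(t_n)=o(A_n)$.

On the other hand, $|u_a(t_n)|$ equals $A_n$ if $a$ is not coupled, and $(\frac12|K_{aa}|+o(1))A_n$ if it is. This contradiction shows that all the $f_a$ are polynomials.

**Step 4: conclusion.** Every coupled $G_a$ is now a polynomial whose derivative has no complex zero, so it is affine. Hence the coupled sources are Gaussian, all the $u_a$ are polynomials, and the right side of (6) has degree at most two.

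Suppose that the largest degree $N$ among the $u_a$ is at least three. The terms of degree $N$ in (6) give

$$
\sum_{j\in J}\alpha_js_j^N=\sum_{k\in\widetilde J}\beta_k(Ms)_k^N
$$

with nonzero coefficients. At least one of $J$ and $\widetilde J$ is nonempty, so both are. Consider the set where the Hessian of this polynomial has less than its maximal rank. Computed from the left side, it is $\bigcup_{j\in J}\{s_j=0\}$. Computed from the right side, it is $\bigcup_{k\in\widetilde J}\{(Ms)_k=0\}$. So some row of $M$ is a multiple of some $e_j^\top$, contrary to hypothesis.

Thus every $u_a$ has degree at most two. If $j\le d$ is not coupled, then $\Theta_{jj}=1$. In that case $u_j=\log g_j'-g_j^2/2$ is the log-density of $S_j$ up to an additive constant, so this source is Gaussian too. ∎

### B.6 Proof of Theorem 6

**Sufficiency.** Such an $M$ permutes and rescales the non-Gaussian coordinates and acts invertibly on the Gaussian ones. The Gaussian coordinates are affine in their normal scores. So the normal scores of $MS$ are an invertible linear image of those of $S$, and $MS\in\mathcal C_d$.

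**Necessity.** We use induction on $d$, the case $d=1$ being trivial. Put $Y=MS$. If $M$ is fully mixing, Proposition 15 shows that there is no non-Gaussian coordinate, and there is nothing to prove.

Otherwise, after permuting and rescaling, we may assume that

$$
Y_1=S_1,\qquad Y_{-1}=M_0S_{-1}+bS_1,
$$

where $M_0$ is invertible and $b=(b_2,\dots,b_d)^\top$. Write $T_j:=T_{S_j}$ and $\widetilde T_k:=T_{Y_k}$. Let $Z$ and $\widetilde Z$ be the normal scores of $S$ and $Y$, so that $\widetilde Z_1=Z_1$. For $j,k\ge2$, decompose

$$
Z_j=r_jZ_1+\sigma_jV_j,\qquad \widetilde Z_k=\tilde r_kZ_1+\tilde\sigma_k\widetilde V_k,
$$

where $\sigma_j=(1-r_j^2)^{1/2}>0$ and $\tilde\sigma_k=(1-\tilde r_k^2)^{1/2}>0$. Each of $V$ and $\widetilde V$ is a nondegenerate Gaussian vector with standard marginals, independent of $Z_1$. Define

$$
S_j^z:=T_j(r_jz+\sigma_jV_j),\qquad Y_k^z:=\widetilde T_k(\tilde r_kz+\tilde\sigma_k\widetilde V_k).
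$$

Conditioning on $Z_1=z$ gives, for almost every $z$,

$$
Y^z\overset d=M_0S^z+b\,T_1(z). \tag{7}
$$

Both $S^z$ and $Y^z$ belong to $\mathcal C_{d-1}$. Moreover, $S_j^z$ is Gaussian exactly when $T_j$ is affine, that is, when $S_j$ is Gaussian. By the induction hypothesis, each non-Gaussian $S_j$ with $j\ge2$ is *matched* to a row $k\ge2$, in the sense that $M_{kj}$ is the only nonzero entry of its row and of its column within $M_0$. It remains to examine $b$.

*Matched rows.* Let $k$ be matched to $j$, and rescale so that $M_{kj}=1$. Equating the quantile functions of the $k$-th coordinates in (7) gives, for almost every $(z,v)$,

$$
\widetilde T_k(\tilde r_kz+\tilde\sigma_kv)=T_j(r_jz+\sigma_jv)+b_kT_1(z).
$$

This is a Pexider equation, like the one in the strictness lemma of Laplante et al. (2026). Its terms are locally bounded, so we may differentiate in the sense of distributions. Applying $\partial_v(\tilde\sigma_k\partial_z-\tilde r_k\partial_v)$ yields

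$$
\sigma_j(\tilde\sigma_kr_j-\tilde r_k\sigma_j)\,T_j''=0.
$$

Since $T_j$ is not affine, we obtain $(\tilde r_k,\tilde\sigma_k)=(r_j,\sigma_j)$. Applying $\sigma_j\partial_z-r_j\partial_v$ to the Pexider equation now gives $b_k\sigma_jT_1'=0$. As $T_1$ is not constant, $b_k=0$.

*Unmatched rows.* An unmatched row $k\ge2$ of $M_0$ involves only Gaussian sources. By (7), $Y_k^z$ is Gaussian, so $\widetilde T_k$ is affine. Taking expectations of the $k$-th coordinates in (7) shows that $b_kT_1(z)$ is almost everywhere an affine function of $z$. Hence $b_k=0$ unless $S_1$ is Gaussian.

Since $M_{1j}=0$ for $j\ge2$, the matched rows give the required property for every non-Gaussian $S_j$ with $j\ge2$. If $S_1$ is non-Gaussian, then $b=0$, which gives it for $j=1$. ∎

### B.7 Proof of Theorem 7

By Lemma 2, $\Delta$ is nonnegative and vanishes on $\mathcal Z^\star$. Conversely, suppose $\Delta(W,R)=0$, and put $M:=W(W^\star)^{-1}$.

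The rows of $M$ are nonzero and the law of $S$ gives no mass to hyperplanes, so the coordinates of $MS$ are atomless. Lemma 2 then gives $MS\in\mathcal C_d$, with latent correlation $R$. In particular, $MS$ is not carried by a hyperplane, so $M$ is invertible.

By Theorem 6 and Assumption 4, $M$ has exactly one nonzero entry in each row and column. Since $W$ and $W^\star$ have unit rows, $M\in\mathcal M_d$. The normal scores of $MS$ are then $M$ times those of $S$, so $R=MR^\star M^\top$. ∎

### B.8 Proof of Theorem 8

Let $C(\mu,\nu)$ be the maximum of $\mathbb E\langle U,V\rangle$ over couplings of $\mu$ and $\nu$. Expanding the squares in Definition 5, the second moments cancel, and

$$
\Delta(W,R)=2\sum_jC\big((WX)_j,\mathcal N(0,1)\big)-2\,C\big(WX,\mathcal N(0,R)\big).
$$

Gluing couplings and applying the Cauchy–Schwarz inequality gives

$$
|C(\mu,\nu)-C(\mu',\nu)|\le\mathcal W_2(\mu,\mu')\Big(\int\|v\|^2\,d\nu(v)\Big)^{1/2}.
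$$

Replace $P$ by $P_n$. Each one-dimensional value of $C$ changes by at most $\mathcal W_2(P_n,P)$. The $d$-dimensional value changes by at most $d\,\mathcal W_2(P_n,P)$, because $\|W\|_{\mathrm{op}}\le\sqrt d$ and $\operatorname{tr}R=d$. This proves the uniform bound.

Put $\delta_n:=4d\,\mathcal W_2(P_n,P)$ and $J(R):=-\log\det R\ge0$. Comparing the minimizer with $(W^\star,R^\star)$ gives

$$
\Delta(\widehat W_n,\widehat R_n)+\lambda_nJ(\widehat R_n)\le\lambda_nJ(R^\star)+2\delta_n.
$$

So $\Delta(\widehat W_n,\widehat R_n)\to0$ in probability. Also, with probability tending to one, the minimizer lies in the compact set $\mathcal U_d\times\{J\le J(R^\star)+1\}$. On this set, $\Delta$ is continuous and, by Theorem 7, bounded away from zero outside any neighborhood of $\mathcal Z^\star$. Consistency follows.

Finally, if $P$ has a finite moment of order $p>2$, Theorem 1 of Fournier and Guillin (2015) gives $\mathbb E[\mathcal W_2(P_n,P)^2]=O(n^{-\gamma})$ for some $\gamma>0$. Hence $\lambda_n=1/\log n$ is valid. ∎

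### B.9 Proof of Theorem 9

Suppose that at most one noise is Gaussian and that $(I_d-B)X\in\mathcal C_d$ with $B$ acyclic. By Theorem 6, $I_d-B$ is obtained from $I_d-B^\star$ by permuting and rescaling rows. In a causal order, $I_d-B^\star$ is triangular, so every nontrivial permutation of its rows puts a zero on the diagonal. Both matrices have unit diagonal, so $B=B^\star$. The law of $\varepsilon=(I_d-B^\star)X$ is then determined as well.

Conversely, suppose that $\varepsilon_i$ and $\varepsilon_j$ are Gaussian, with $i$ before $j$ in a causal order. Adding row $i$ of $I_d-B^\star$ to row $j$ gives a matrix $I_d-B$ with $B$ acyclic and $B\ne B^\star$. This operation replaces $\varepsilon_j$ by $\varepsilon_j+\varepsilon_i$, so $(I_d-B)X\in\mathcal C_d$ by Theorem 6. ∎

### B.10 Proof of Corollary 10

Theorem 8 applies, with $W^\star$ obtained by normalizing the rows of $I_d-B^\star$. As seen in Appendix B.9, exactly one row permutation of $W^\star$ has a nonzero diagonal product. The map that defines $\widehat B_n$ is therefore continuous near each $MW^\star$ with $M\in\mathcal M_d$, and it sends these matrices to $B^\star$. Hence $\widehat B_n\to B^\star$ in probability.

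At $B^\star$, the criterion defining $\hat\sigma_n$ vanishes exactly on the causal orders. Since there are finitely many orders, the second claim follows. ∎

### B.11 Proof of Proposition 11

The function $\Lambda(u):=1-(1-\sqrt u)^2$ is an increasing homeomorphism of $[0,1]$ with $\Lambda(1/4)=3/4$. Set $\Psi(y):=(1+2y)/4$ on $[0,1]$, and extend $\Psi$ to $\mathbb R$ by

$$
\Psi(y+1)=\Lambda(\Psi(y)).
$$

Then $\Psi$ is continuous and strictly increasing, and

$$
1-\Psi(y+1)\le(1-\Psi(y))^2,\qquad \Psi(y-1)\le\Psi(y)^2.
$$

So $\Psi$ is a distribution function whose tails decay at least doubly exponentially. Its law is atomless and non-Gaussian, and has all moments.

Let $\varepsilon_2$ have this law, independently of $\varepsilon_1$. Put $\Xi(y):=\sqrt{\Psi(y-1)}$, which is also a continuous, strictly increasing distribution function. The conditional distribution functions of $\varepsilon_1+\varepsilon_2$ given $\varepsilon_1=1$ and given $\varepsilon_1=0$ are, respectively,

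$$
\Psi(y-1)=\Xi(y)^2\qquad\text{and}\qquad\Psi(y)=2\,\Xi(y)-\Xi(y)^2.
$$

For correlation $1/\sqrt2$, we have $\mathbb P(Z_1>0\mid Z_2=z)=\Phi(z)$. The conditional distribution functions of $Z_2$ given $Z_1>0$ and given $Z_1\le0$ are therefore $\Phi^2$ and $2\Phi-\Phi^2$. Taking $T:=\Xi^{-1}\circ\Phi$ makes the two joint laws equal. ∎
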